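\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Law}{\mathrm{Law}}

\title{Nearly Sharp Rates for Langevin Sampling with Delayed Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Langevin algorithm on $\R^d$ with stepsize $\gamma$ and gradients that are up to $\tau$ iterations old. Suppose that the potential is convex with $L$-Lipschitz gradient and that the delays do not depend on the noise. We prove that the last iterate has KL bias $O(L^2\gamma^2(\tau+1)^2d)$, up to one logarithm. For condition number $\kappa$, KL accuracy $\epsilon$ therefore takes $\tilde O(\kappa(\tau+1)\sqrt{d/\epsilon})$ iterations. The earlier guarantee scales as $(d+\tau^2)/\epsilon^2$, concerns an averaged law, and assumes a gradient bound. To our knowledge the result is new even for $\tau=0$, where the best KL rate without higher smoothness was $\tilde O(\kappa d/\epsilon)$. We also bound the bias when the delays react to the trajectory, and find that consistent and inconsistent reads then behave differently. Gaussian examples match the KL bounds for convex potentials up to the logarithm. The analysis extends to nonconvex potentials under a log-Sobolev inequality.
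\end{abstract}

\section{Introduction}
This paper concerns sampling from a density
\[
\pi(x)\propto e^{-U(x)},\qquad x\in\R^d,
\]
by discretizing the Langevin equation $dY_t=-\nabla U(Y_t)\,dt+\sqrt2\,dB_t$. When several processors update a shared vector without waiting for one another, each gradient is computed from an outdated copy $\hat x_k$ of that vector. The resulting recursion is
\begin{equation}\label{eq:alg}
x_{k+1}=x_k-\gamma\nabla U(\hat x_k)+\sqrt{2\gamma}\,G_k ,
\end{equation}
where the $G_k$ are independent standard Gaussian vectors and each coordinate of $\hat x_k$ is at most $\tau$ iterations old. We ask how far the law $\mu_n$ of $x_n$ is from $\pi$. A temperature $\sigma\ne1$ is covered by replacing $(U,\gamma)$ with $(U/\sigma,\sigma\gamma)$.

Chen et al.~\cite{chen} studied the effect of stale gradients on ergodic averages. Convergence of \eqref{eq:alg} in measure was taken up by Kungurtsev, Chatterjee and Alistarh~\cite{kca}, and we know of no later improvement. They assume strong convexity, smoothness, and a bound on the expected gradient norm along the iterates. With $W=W_2(\mu_0,\pi)$, their Theorem~2.1 and Corollary~2.1 call for at least order $(Ld+L^2\tau^2)W^2/\epsilon^2$ iterations to bring the average of $\mu_1,\dots,\mu_n$ within $\epsilon$ of $\pi$ in KL divergence.

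More is known when $\tau=0$. With only a Lipschitz gradient, the KL guarantees for this recursion are $\tilde O(\kappa d/\epsilon)$ under strong convexity and $O(LdW^2/\epsilon^2)$ under convexity~\cite{dmm}. They also scale as $d/\epsilon$ under a log-Sobolev inequality~\cite{vw}. A KL bias of order $\gamma^2$ has been obtained under conditions on third derivatives~\cite{mou,ac}. Recently Pedrotti and Whalley~\cite{pw} dispensed with such conditions in Wasserstein distance. They bound the bias by $6L\gamma\sqrt{d/m}$ for $m$-strongly convex $U$, using a Poisson equation to show that the local errors cancel. Paulin and Whalley~\cite{paulin} extended this to noisy gradients. Neither paper treats delays or KL divergence.

Here we prove a second-order bound in KL divergence, with delays, for the last iterate. It needs no third derivatives, no gradient bound and no strong convexity. For $\tau=0$ and small $L\gamma$, our Wasserstein bound recovers that of~\cite{pw} up to a constant. We also treat delays chosen by an adversary who watches the iterates, a model studied for optimization in~\cite{adk}. As in the explicit bounds of~\cite{kca}, the gradients are exact and the stepsize is constant.

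The proof builds on several known ideas. We detect cancellation of local errors through the forward--backward martingale decomposition of Lyons and Zheng~\cite{lz}, in a form close to Davies' weighted $L^2$ bound for the heat semigroup~\cite{davies}. Proving such quadrature estimates for Brownian motion and then changing measure is standard for equations with irregular drift~\cite{davie,bdg}. We compare values of $U$ rather than gradients, as in~\cite{dmm}. We pass to KL divergence by steering a diffusion onto the algorithm, a device of Arnaudon, Thalmaier and Wang~\cite{atw} that Altschuler and Chewi~\cite{ac} developed for discretizations. The new steps are the dimension-explicit Lemmas~\ref{lem:vec} and~\ref{lem:scal} and their use in Proposition~\ref{prop:block}.

We write $W_2$ for the Wasserstein distance of order two and $\KL(\nu|\pi)=\int\log\frac{d\nu}{d\pi}\,d\nu$. The letters $C$ and $c$ denote large and small positive universal constants, which may change from line to line, and $\tilde O$ hides logarithms. We set $f=\nabla U$ and use the following conditions.

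\begin{assumption}\label{as:U}\leavevmode
\begin{enumerate}
\item $U$ is differentiable, $e^{-U}$ is integrable, and $f$ is $L$-Lipschitz.
\item $U(x)-\frac m2|x|^2$ is convex for some $m\in[0,L]$.
\end{enumerate}
\end{assumption}

\section{Convergence}
We first specify the delays.

\begin{assumption}\label{as:delay}
There is a filtration $(\mathcal G_k)$ such that $G_k$ is $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$. The vector $x_0$ is $\mathcal G_0$-measurable and square integrable. For each coordinate $i$ we have $[\hat x_k]_i=[x_{k-\tau_{k,i}}]_i$, where $\tau_{k,i}\in\{0,\dots,\min(k,\tau)\}$ is $\mathcal G_k$-measurable.
\end{assumption}

Put $h=(\tau+1)\gamma$. We distinguish three cases, each with an effective dimension $d_*$ and an error level $\delta=L^2h^2d_*$. The last column is used in Corollary~\ref{cor}.
\begin{center}\small
\begin{tabular}{lllll}
\toprule
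Case & Further condition on the delays & $d_*$ & $\delta$ & $Q$\\
\midrule
(O) oblivious & $(\tau_{k,i})_{k,i}$ independent of $(x_0,(G_k)_k)$ & $d$ & $L^2h^2d$ & $\sqrt{d/\epsilon}$\\
(C) consistent & $\tau_{k,i}$ does not depend on $i$ & $d+\frac1{Lh}$ & $L^2h^2d+Lh$ & $\sqrt{d/\epsilon}+1/\epsilon$\\
(I) inconsistent & none & $\frac d{Lh}$ & $Lhd$ & $d/\epsilon$\\
\bottomrule
\end{tabular}
\end{center}
Case (O) allows inconsistent reads and includes $\tau=0$. Since $W_2^2(\cdot,\pi)$ and $\KL(\cdot|\pi)$ are convex, in case (O) we may condition on the delays and treat them as deterministic. Assumptions~\ref{as:U}(1) and~\ref{as:delay}, together with $Lh\le1/1200$, are in force from now on.

Adding independent Brownian bridges, we obtain a filtration $(\F_t)$, an $(\F_t)$-Brownian motion $B$, and an adapted process with $X_{k\gamma}=x_k$ and
\[
dX_t=-f(\hat X_t)\,dt+\sqrt2\,dB_t,\qquad \hat X_t=\hat x_{\lfloor t/\gamma\rfloor}.
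\]
For a path $\omega$ and a vector $s$ of times, let $\omega[s]$ be the vector with coordinates $[\omega_{s_i}]_i$. Then $\hat X_t=X[s(t)]$ for some $s(t)\in[t-h,t]^d$. Define
\[
e_t=f(X_t)-f(\hat X_t),\qquad \beta(a,a')=\E\int_{\max(a,0)}^{a'}|f(\hat X_t)|^2dt .
\]
All second moments are finite on bounded time intervals, because $f$ is Lipschitz. Cauchy--Schwarz and Doob's inequality, applied in each coordinate, give
\begin{equation}\label{eq:crude}
\begin{aligned}
\E|X_t-\hat X_t|^2&\le16hd+2h\beta(t-h,t),\\
\E\int_a^{a'}|X_t-\hat X_t|^2dt&\le16hd(a'-a)+2h^2\beta(a-h,a').
\end{aligned}
\end{equation}

We compare $X$ with a Langevin diffusion carrying a progressively measurable control $u$:
\begin{equation}\label{eq:Y}
dY_t=(-f(Y_t)+u_t)\,dt+\sqrt2\,dB_t .
\end{equation}
Write $Z=X-Y$, $\Gamma=f(X)-f(Y)$ and $H(t)=\KL(\Law(Y_t)|\pi)$. Equation \eqref{eq:Y} is equivalent to
\begin{equation}\label{eq:Z}
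\dot Z_t=f(Y_t)-f(\hat X_t)-u_t=e_t-\Gamma_t-u_t .
\end{equation}
Let $\mathbb P_x$ be the law of $x+\sqrt2B$, with expectation $\E_x$. We use the following standard consequence of Girsanov's theorem.

\begin{lemma}[Proposition 1 in~\cite{lehec}, conditionally on $\F_s$]\label{lem:gir}
Let $dV_t=b_t\,dt+\sqrt2\,dB_t$ on $[s,s']$, with $b$ progressively measurable, and let $\zeta$ be an $\F_s$-measurable random vector. The KL divergence of the law of $(\zeta,V-V_s)$ from $\Law(\zeta)\otimes\mathbb P_0$ is at most $\frac14\E\int_s^{s'}|b_t|^2dt$.
\end{lemma}

Combine this with the entropy inequality $\int\Phi\,d\nu\le\KL(\nu|\nu')+\log\int e^\Phi d\nu'$. If $V_s$ and $\zeta$ are $\F_s$-measurable and $\Phi(\zeta,V)$ is integrable, then
\begin{equation}\label{eq:dv}
\E_xe^{\Phi(z,\omega)}\le1\ \text{ for all }x,z\quad\Longrightarrow\quad\E\,\Phi(\zeta,V)\le\tfrac14\E\int_s^{s'}|b_t|^2dt .
\end{equation}
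Also, $Y_t$ is a measurable function of $Y_s$ and the increments of $\int u+\sqrt2B$, and this function maps $\pi\otimes\mathbb P_0$ to $\pi$. The chain rule and data processing give
\begin{equation}\label{eq:cost}
H(t)\le H(s)+\tfrac14\E\int_s^t|u_r|^2dr .
\end{equation}

The error $e_t$ has size $\sqrt h$. The next lemma shows that in case (O) its integral has size $h$. This lemma and the following one are proved in Appendix~\ref{app}, without using convexity.

\begin{lemma}\label{lem:vec}
For $0\le a<a'\le a+1/L$,
\[
\E\Big|\int_a^{a'}e_t\,dt\Big|^2\le CL^2h^2(a'-a)\big(d_*+\beta(a-h,a')\big).
\]
\end{lemma}

To obtain linear dependence on $\kappa$ we also need a scalar estimate, whose first term will be absorbed by the contraction of the dynamics.

\begin{lemma}\label{lem:scal}
Let $a\ge0$, $2h\le\lambda\le1/L$ and $\eta\in(0,1]$. Let $z$ be square integrable and $\F_a$-measurable, and put $\psi(x)=U(x)-U(x-z)$. Then
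\[
\E\int_{a+\lambda}^{a+2\lambda}\big(\psi(X_t)-\psi(\hat X_t)\big)dt\le\frac\eta L\,\E\int_a^{a+2\lambda}|\nabla\psi(X_t)|^2dt+\frac{CLh^2}\eta\big(d_*+\beta(a,a+2\lambda)\big).
\]
\end{lemma}

We now cut time into blocks. Fix $\ell\in[\frac1{600L},\frac1{300L}]$, so that $2h\le\ell$, and let $t_j=j\ell$. Under Assumption~\ref{as:U}(2), the Bregman divergence $D(x,y)=U(x)-U(y)-\langle f(y),x-y\rangle$ satisfies the standard inequalities
\begin{equation}\label{eq:breg}
\max\Big\{\frac m2|x-y|^2,\ \frac1{2L}|f(x)-f(y)|^2\Big\}\le D(x,y)\le\frac L2|x-y|^2 .
\end{equation}
With the convention that sequences vanish at negative indices, set
\begin{gather*}
a_j=\E|Z_{t_j}|^2,\qquad D_j=\E\int_{t_j}^{t_{j+1}}D(X_t,Y_t)\,dt,\\
\beta_j=\beta(t_j,t_{j+1}),\qquad E_j=Lh^2(d_*+\beta_{j-2}+\beta_{j-1}+\beta_j).
\end{gather*}

\begin{proposition}\label{prop:block}
Let Assumption~\ref{as:U} hold, and let $Y_0\sim\pi$ be $\F_0$-measurable. Take $u_t=\alpha_jZ_{t_j}/\ell$ on $[t_j,t_{j+1})$, with constants $\alpha_j\in[0,1]$. Put $v_j=\alpha_j^2a_j$ and $p=m\ell/8$. Then for all $j\ge0$,
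\[
a_{j+1}\le(1-p-2\alpha_j)a_j-\tfrac54D_j+\tfrac14D_{j-1}+19(v_{j-1}+v_j)+CE_j+Ca_0\mathbf 1_{j=0}.
\]
\end{proposition}

\begin{proof}
Let $j\ge1$. Put $z=Z_{t_{j-1}}$, $r_t=Z_t-z$ and $R=\sup_{t\in[t_{j-1},t_{j+1}]}\E|r_t|^2$. Integrating \eqref{eq:Z} and using \eqref{eq:breg} and Lemma~\ref{lem:vec},
\begin{equation}\label{eq:R}
R\le12L\ell(D_{j-1}+D_j)+6(v_{j-1}+v_j)+CE_j .
\end{equation}
Expanding the squares around $z$ gives
\begin{align*}
a_{j+1}-a_j&\le2\E\langle z,Z_{t_{j+1}}-Z_{t_j}\rangle+R\\
&\le2\E\int_{t_j}^{t_{j+1}}\langle z,f(Y_t)-f(\hat X_t)\rangle\,dt-2\alpha_ja_j+v_j+2R,
\end{align*}
where we used $-2\alpha_j\langle z,Z_{t_j}\rangle=-2\alpha_j|Z_{t_j}|^2+2\langle r_{t_j},\alpha_jZ_{t_j}\rangle$.

Let $\psi(x)=U(x)-U(x-z)$. By convexity, $\psi(\hat X_t)\le\langle z,f(\hat X_t)\rangle$. Since $X_t-z=Y_t+r_t$, we also have
\[
\psi(X_t)=\langle z,f(Y_t)\rangle+D(X_t,Y_t)-D(Y_t+r_t,Y_t).
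\]
Hence
\[
\langle z,f(Y_t)-f(\hat X_t)\rangle\le\psi(X_t)-\psi(\hat X_t)-D(X_t,Y_t)+\tfrac L2|r_t|^2 .
\]
Moreover $\nabla\psi(X_t)=\Gamma_t+f(Y_t)-f(Y_t+r_t)$, so $|\nabla\psi(X_t)|^2\le4LD(X_t,Y_t)+2L^2|r_t|^2$. Lemma~\ref{lem:scal} with $a=t_{j-1}$, $\lambda=\ell$ and $\eta=1/64$ now yields
\[
a_{j+1}-a_j\le-2\alpha_ja_j-2D_j+\tfrac18(D_{j-1}+D_j)+v_j+(2+\tfrac98L\ell)R+CE_j .
\]
For $t\in[t_j,t_{j+1}]$ we have $a_j\le2\E|Z_t|^2+8R$, so \eqref{eq:breg} gives $pa_j\le\frac12D_j+m\ell R$. Add this to the last display. The total coefficient of $R$ is at most $3$. Inserting \eqref{eq:R} and using $36L\ell\le\frac18$ proves the claim.

For $j=0$ let $R=\sup_{t\le\ell}\E|Z_t-Z_0|^2$. As before $R\le6L\ell D_0+3v_0+CE_0$, while $D_0\le L\ell(a_0+R)$ by \eqref{eq:breg}. Thus $R$, $D_0$ and $a_1$ are all at most $C(a_0+E_0)$, which suffices.
\end{proof}

Our main result follows by summing these inequalities and steering $Y$ onto $X$ during the last block. The proofs of the theorem and its corollary are in Appendix~\ref{app}.

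\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:U} and~\ref{as:delay} hold, with $Lh\le c$ and $T=n\gamma\ge1/L$. Put $W=W_2(\mu_0,\pi)$, $T_*=\min\{T,1/m\}$ and $\Lambda=\log(T_*/h)$. In each of the cases (O), (C) and (I),
\begin{equation}\label{eq:W}
W_2^2(\mu_n,\pi)\le C\big(e^{-mT/16}W^2+\delta T_*\big).
\end{equation}
If also $L^2h^2\Lambda\le c$, then
\begin{equation}\label{eq:KL}
\KL(\mu_n|\pi)\le C\Big(\frac{e^{-mT/32}}TW^2+\delta\Lambda\Big).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumptions~\ref{as:U} and~\ref{as:delay} hold, let $\epsilon\in(0,1)$, and take $Q$ from the table.
\begin{enumerate}
\item If $m>0$, $\kappa=L/m$ and $Lh=c/Q$, then $mW_2^2(\mu_n,\pi)\le\epsilon$ for all
\[
n\ge C\kappa(\tau+1)Q\log(2+mW^2/\epsilon).
\]
\item If $m>0$, $\kappa=L/m$ and $Lh=c/(Q\log(3\kappa Q))$, then $\KL(\mu_n|\pi)\le\epsilon$ for all
\[
n\ge C\kappa(\tau+1)Q\log(3\kappa Q)\log(2+mW^2/\epsilon).
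\]
\item If $m=0$, put $\kappa=1+LW^2/\epsilon$ and choose $h$ as in part 2. Then $\KL(\mu_n|\pi)\le\epsilon$ for an $n$ of order $\kappa(\tau+1)Q\log(3\kappa Q)$.
\end{enumerate}
\end{corollary}

To compare with~\cite{kca}, fix $m>0$ and $L$ and ignore logarithms. For consistent reads, that paper requires at least order $(d+\tau^2)/\epsilon$ iterations for $W_2^2$ and $(d+\tau^2)W^2/\epsilon^2$ for KL. Corollary~\ref{cor} requires $(\tau+1)\sqrt{d/\epsilon}$ for both. Adversarial consistent reads add only $(\tau+1)/\epsilon$ iterations, whatever the dimension.

\paragraph{Inconsistent Read.}
With oblivious delays, inconsistent reads have no cost in our bounds. With adversarial delays they raise the error level to $Lhd$, and Section~\ref{sec:lower} shows that this loss is real. The extension to inconsistent reads in~\cite{kca} has no such loss, but it assumes that $\nabla U$ is bounded on $\R^d$, which excludes strongly convex potentials.

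\paragraph{Nonconvex Potentials.}
We say that $\pi$ satisfies a log-Sobolev inequality with constant $\rho$ if $\KL(\nu|\pi)\le\frac1{2\rho}\int|\nabla\log\frac{d\nu}{d\pi}|^2d\nu$ for all $\nu$ with smooth positive density relative to $\pi$. Lemma~\ref{lem:vec} remains available in this setting and gives the following result, also proved in Appendix~\ref{app}.

\begin{theorem}\label{thm:lsi}
Let Assumptions~\ref{as:U}(1) and~\ref{as:delay} hold, and let $\pi$ satisfy a log-Sobolev inequality with constant $\rho\in(0,L]$. If $Lh\le c\rho/L$ and $T=n\gamma\ge1/L$, then
\[
\KL(\mu_n|\pi)\le Ce^{-\rho T/4}\,\KL(\mu_0|\pi)+C\delta\Big(\frac L\rho+\log\frac1{Lh}\Big).
\]
\end{theorem}

In case (O) this gives KL accuracy $\epsilon$ after $\tilde O\big((\tau+1)[(L/\rho)^{3/2}\sqrt{d/\epsilon}+(L/\rho)^2]\big)$ iterations. The bound of~\cite{vw} for $\tau=0$ is $\tilde O((L/\rho)^2d/\epsilon)$.

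\section{Gaussian Examples}\label{sec:lower}
None of the three error levels can be lowered.

\begin{proposition}\label{prop:lower}
Let $U(x)=\frac L2|x|^2$, $x_0=0$ and $Lh\le c$. In case (O) with $\tau\ge0$, and in cases (C) and (I) with $\tau\ge1$, there are admissible delays for which
\[
2\limsup_{n\to\infty}\KL(\mu_n|\pi)\ \ge\ L\limsup_{n\to\infty}W_2^2(\mu_n,\pi)\ \ge\ \delta/33 .
\]
\end{proposition}

\begin{proof}
The first inequality is Talagrand's~\cite{bgl}. For the second, rescale so that $L=1$ and put $x_k=0$ for $k<0$. We first study two one-dimensional recursions. By \eqref{eq:W}, both satisfy $\E x_k^2\le C$ for all large $k$.

\emph{Constant delay.} Let $\hat x_k=x_{k-\tau}$. Then $x_k=\sum_{j<k}g_jG_{k-1-j}$ for fixed coefficients $g_j$. So $x_k$ is a centered Gaussian whose variance $s_k$ increases to a finite limit $s$. Squaring \eqref{eq:alg},
\[
s_{k+1}-s_k=\gamma\big(\E(x_k-x_{k-\tau})^2-s_k-s_{k-\tau}\big)+\gamma^2s_{k-\tau}+2\gamma .
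\]
For $k\ge\tau$, the increment $x_k-x_{k-\tau}$ is $\sqrt{2\gamma}\sum_{j=k-\tau}^{k-1}G_j$ plus a $\mathcal G_{k-\tau}$-measurable term. Its second moment is therefore at least $2\gamma\tau$. In the limit we get $s\ge1+\gamma\tau+\gamma s/2$, so $s\ge1+h/2$. Using this delay in all $d$ coordinates gives $W_2^2(\mu_n,\pi)\to d(\sqrt s-1)^2\ge dh^2/25$. This settles case (O).

\emph{Reading the smaller value.} Let $\hat x_k=\min\{x_k,x_{k-\tau}\}$. An $N(0,2\gamma\tau)$ variable has mean absolute value at least $1.1\sqrt{\gamma\tau}$. Hence, for large $k$,
\[
\E|x_k-x_{k-\tau}|\ge1.1\sqrt{\gamma\tau}-C\gamma\tau\ge\sqrt{\gamma\tau}.
\]
The means $y_k=\E x_k$ then satisfy $y_{k+1}-y_k\ge\frac\gamma2(\sqrt{\gamma\tau}-y_k-y_{k-\tau})$. They are bounded, so $\limsup y_k\ge\frac12\sqrt{\gamma\tau}\ge\sqrt{h/8}$.

The distance $W_2$ dominates the distance between means. Applying this rule separately in each coordinate gives $\limsup W_2^2\ge dh/8$, which settles case (I). Letting the first coordinate choose one delay for the whole vector is a consistent read, and gives $\limsup W_2^2\ge h/8$. Case (C) follows from $\max\{dh^2/25,h/8\}\ge(dh^2+h)/33$.
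\end{proof}

\section{Conclusion}
For smooth strongly convex potentials and small steps, we have determined the worst-case limiting KL bias of \eqref{eq:alg} up to the factor $\log(1/(mh))$, in three models of delay. The Wasserstein bounds are sharp up to a constant when $\kappa$ is bounded. The stepsize and the delay enter only through $(\tau+1)\gamma$. To keep a given bias with exact gradients, the stepsize must therefore shrink in proportion to the delay, which limits the speedup that asynchrony can provide. We do not know whether the logarithm in \eqref{eq:KL} can be removed, or whether the factor $L/\rho$ in Theorem~\ref{thm:lsi} is needed.

\appendix
\section{Convergence Proofs}\label{app}

\subsection{An estimate for Brownian motion}\label{app:bm}
Call a functional $\Xi$ of a path $(\omega_r)_{0\le r\le h}$ \emph{balanced} if the operator $\phi\mapsto\big(x\mapsto\E_x[e^{\Xi}\phi(\omega_h)]\big)$ has norm at most $1$ on $L^2(\R^d,dx)$.

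\begin{lemma}\label{lem:bal}
Let $\chi:\R^d\to\R$ be smooth with bounded first and second derivatives. Fix $s\in[0,h]^d$ and put $s^\theta=(1-\theta)s+\theta(h,\dots,h)$. The following functionals are balanced:
\begin{align*}
\Xi^{\rm O}&=\chi(\omega_h)-\chi(\omega[s])-h\int_0^1|\nabla\chi(\omega[s^\theta])|^2d\theta,\\
\Xi^{\rm C}&=\max_{0\le r\le h}\big(\chi(\omega_h)-\chi(\omega_r)\big)-8\int_0^h|\nabla\chi(\omega_r)|^2dr-2 .
\end{align*}
\end{lemma}

\begin{proof}
The measure $\mathbb M=\int\mathbb P_x\,dx$ is invariant under the reversal $\bar\omega_r=\omega_{h-r}$. Suppose that $2\Xi\le F+\bar F$, where for every $x$ the mean of $e^F$ is at most $1$ when $\omega\sim\mathbb P_x$, and the mean of $e^{\bar F}$ is at most $1$ when $\bar\omega\sim\mathbb P_x$. Then for $\phi_0,\phi_1\ge0$,
\[
\int\phi_0(\omega_0)e^\Xi\phi_1(\omega_h)\,d\mathbb M\le\Big(\int\phi_0(\omega_0)^2e^Fd\mathbb M\Big)^{1/2}\Big(\int\phi_1(\bar\omega_0)^2e^{\bar F}d\mathbb M\Big)^{1/2}\le\|\phi_0\|_2\|\phi_1\|_2 .
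\]
So it suffices to find such $F$ and $\bar F$.

For $\Xi^{\rm O}$, let $\xi_\theta=\omega[s^\theta]$ and $S=\mathrm{diag}(h-s_i)$. If $\omega\sim\mathbb P_x$, then $\xi$ is a Brownian motion with covariance $2S$ per unit time. If $\bar\omega\sim\mathbb P_x$, the same is true of $\theta\mapsto\xi_{1-\theta}=\bar\omega[(\theta(h-s_i))_i]$. Put
\[
A=\int_0^1\mathrm{tr}\big(S\nabla^2\chi(\xi_\theta)\big)d\theta,\qquad q=2\int_0^1\langle S\nabla\chi(\xi_\theta),\nabla\chi(\xi_\theta)\rangle\,d\theta,
\]
and take
\[
F=\chi(\xi_1)-\chi(\xi_0)-A-q/2,\qquad\bar F=\chi(\xi_1)-\chi(\xi_0)+A-q/2 .
\]
By It\^o's formula, $e^F$ and $e^{\bar F}$ are terminal values of exponential martingales in the forward and backward directions respectively. Since $S\preceq hI$, we have $2\Xi^{\rm O}\le F+\bar F$.

For $\Xi^{\rm C}$, let $M_r=\chi(\omega_r)-\chi(\omega_0)-\int_0^r\Delta\chi(\omega_v)dv$, and define $\bar M$ in the same way from $\bar\omega$. These are martingales in their respective directions, each with total quadratic variation $q=2\int_0^h|\nabla\chi(\omega_r)|^2dr$. Writing $M^*=\max_r|M_r|$, we have
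\[
2\big(\chi(\omega_h)-\chi(\omega_r)\big)=M_h-M_r-\bar M_{h-r}\le2M^*+2\bar M^* .
\]
The maximal inequality for $\exp(\pm4M-8\langle M\rangle)$ gives $\mathbb P_x(4M^*-8q\ge y)\le2e^{-y}$. Hence $\E_xe^{2M^*-4q}\le\int_0^\infty\min(1,2v^{-2})\,dv\le e^2$. Take $F=2M^*-4q-2$ and $\bar F=2\bar M^*-4q-2$.
\end{proof}

We next transfer this to $X$. Fix $a\ge0$ and $2h\le\lambda\le1/L$, and write $I=[a+\lambda,a+2\lambda)$ and $\bar\beta=\beta(a,a+2\lambda)$. For $r\in[0,h)$ let $\mathcal T_r=I\cap(r+h\mathbb Z)$, so that
\begin{equation}\label{eq:grid}
\int_Ig(t)\,dt=\int_0^h\sum_{t\in\mathcal T_r}g(t)\,dr .
\end{equation}
Fix $r$. The grid $\mathcal T_r$ has $N\le2\lambda/h\le2/(Lh)$ points. The windows $[t-h,t]$, $t\in\mathcal T_r$, are consecutive. They start at a time $a+t'$ with $t'\ge\lambda/2$ and end at a time $t''\le a+2\lambda$.

Let paths under $\mathbb P_x$ start at time $a$, and set $\Pi(\omega)=|\omega_{t''}-\omega_a|^2/(4\lambda)$. If $\Xi_t$ is a balanced functional of the window $[t-h,t]$ for each $t\in\mathcal T_r$, then
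\begin{equation}\label{eq:product}
\E_x\exp\Big(\sum_{t\in\mathcal T_r}\Xi_t-\Pi\Big)\le1 .
\end{equation}
Indeed, by the Markov property the left side is the $L^2$ inner product of the $N(x,2t'I)$ density with the image of $e^{-|\cdot-x|^2/(4\lambda)}$ under $N$ contractions. The product of the $L^2$ norms of these two Gaussian functions is $(\lambda/(4t'))^{d/4}\le1$.

The equation for $X$ gives $\E|X_{t''}-X_a|^2\le4\lambda\bar\beta+8\lambda d$, so $\E\,\Pi(X)\le\bar\beta+2d$. Therefore \eqref{eq:dv} shows that
\begin{equation}\label{eq:transfer}
\E_xe^{\Phi-\Pi}\le1\ \text{ for all }x\quad\Longrightarrow\quad\E\,\Phi(X)\le2(d+\bar\beta).
\end{equation}
Here $\Phi$ may depend on an $\F_a$-measurable parameter.

Below we apply these facts to test functions built from $f$ and $\psi$. The functions $f$, $\psi$ and $\nabla\psi$ are Lipschitz with constants $L$, $L|z|$ and $2L$. Mollification preserves these constants, and its uniform error is at most the constant times the radius of the mollifier. We may therefore take the test functions smooth, with bounded derivatives of every positive order, while leaving $X$ unchanged.

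\subsection{Proof of Lemma \ref{lem:vec}}
By Cauchy--Schwarz and \eqref{eq:crude},
\[
\E\Big|\int_a^{a'}e_t\,dt\Big|^2\le L^2(a'-a)\big(16hd(a'-a)+2h^2\beta(a-h,a')\big).
\]
This proves the lemma in case (I), and in every case if $a'-a\le4h$.

For cases (O) and (C), consider first an interval $I$ and a grid $\mathcal T_r$ as in Section~\ref{app:bm}. In case (O), let $\mathcal S(\omega)$ consist of the single vector $\sum_{t\in\mathcal T_r}(f(\omega_t)-f(\omega[s(t)]))$, and put $N'=0$. In case (C), let $\mathcal S(\omega)$ consist of all vectors $\sum_{t\in\mathcal T_r}(f(\omega_t)-f(\omega_{s_t}))$ with $s_t\in[t-h,t]$, and put $N'=2N$. In both cases $\sum_{t\in\mathcal T_r}e_t\in\mathcal S(X)$ and $d+N'\le4d_*$.

For $g\in\R^d$, apply Lemma~\ref{lem:bal} and \eqref{eq:product} to $\chi=\langle g,f\rangle$. Since $|\nabla\chi|\le L|g|$ and $Nh\le2\lambda$,
\[
\E_x\exp\Big(\max_{y\in\mathcal S}\langle g,y\rangle-\Pi\Big)\le\exp\big(16\lambda L^2|g|^2+N'\big).
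\]
Average over a centered Gaussian $g$ with variance $1/(64\lambda L^2)$ in each coordinate. An average of maxima is at least the maximum of the averages, so
\[
\E_x\exp\Big(\max_{y\in\mathcal S}\frac{|y|^2}{128\lambda L^2}-\Pi\Big)\le2^{d/2}e^{N'} .
\]
By \eqref{eq:transfer}, $\E|\sum_{t\in\mathcal T_r}e_t|^2\le C\lambda L^2(d_*+\bar\beta)$. Then \eqref{eq:grid} and Minkowski's inequality give
\[
\E\Big|\int_Ie_t\,dt\Big|^2\le CL^2h^2\lambda(d_*+\bar\beta).
\]
If $a'-a>4h$, split $[a,a')$ into the intervals $[a+\lambda,a+2\lambda)$ with $\lambda=2^{-i}(a'-a)\ge2h$, $i\ge1$, and one initial interval of length less than $4h$. The square roots of the lengths sum to at most $C\sqrt{a'-a}$, so Minkowski's inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:scal}}
We keep the notation of Section~\ref{app:bm}.

\emph{Case (I).} Since $\nabla\psi$ is $2L$-Lipschitz,
\[
\psi(X_t)-\psi(\hat X_t)\le\frac\eta L|\nabla\psi(X_t)|^2+\frac{2L}\eta|X_t-\hat X_t|^2 .
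\]
Integrate over $I$ and use \eqref{eq:crude}, noting that $hd\lambda\le h^2d_*$.

\emph{Case (C).} Apply \eqref{eq:product} and \eqref{eq:transfer} to $\Xi^{\rm C}$ with $\chi=b\psi$, where $b=\eta/(8Lh)$. This gives
\[
b\,\E\sum_{t\in\mathcal T_r}\big(\psi(X_t)-\psi(\hat X_t)\big)\le8b^2\,\E\int_a^{a+2\lambda}|\nabla\psi(X_t)|^2dt+2N+2(d+\bar\beta).
\]
Divide by $b$, integrate over $r\in[0,h)$, and use $N\le2/(Lh)$.

\emph{Case (O).} A \emph{schedule} is any deterministic measurable map $s$ on $I$ with $s(t)\in[t-h,t]^d$. It need not be the one that drives $X$. Put
\[
\mathcal N(\chi)=\sup_s\ \E\int_I|\nabla\chi(X[s(t)])|^2dt ,
\]
and note that $\mathcal N(\psi)\le\lambda L^2\E|z|^2<\infty$. For $b>0$, apply \eqref{eq:product} and \eqref{eq:transfer} to $\Xi^{\rm O}$ with the test function $(b/h)\chi$, and integrate over $r$. The interpolated times $s^\theta$ again form schedules. So for every schedule $s$,
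\begin{equation}\label{eq:sched}
\E\int_I\big(\chi(X_t)-\chi(X[s(t)])\big)dt\le b\,\mathcal N(\chi)+\frac{2h^2}b(d+\bar\beta).
\end{equation}
Use this first with $\chi=-|\nabla\psi|^2$ and $b=1/(32L^2)$. Here $|\nabla\chi|\le4L|\nabla\psi|$, so $b\,\mathcal N(\chi)\le\frac12\mathcal N(\psi)$. Taking the supremum over $s$ and rearranging,
\[
\mathcal N(\psi)\le2\,\E\int_I|\nabla\psi(X_t)|^2dt+128L^2h^2(d+\bar\beta).
\]
Now use \eqref{eq:sched} with $\chi=\psi$, $b=\eta/(2L)$ and the true schedule. \qed

\subsection{Gradient moments and the last block}
We use the inequality
\begin{equation}\label{eq:grad}
\int|f|^2d\nu\le4L\big(d+\varkappa\,\KL(\nu|\pi)\big)\qquad\text{for all probability measures }\nu .
\end{equation}
For convex $U$ it holds with $\varkappa=1$. To see this, normalize so that $\min U=U(0)=0$. Then $U(x/2)\le U(x)/2$, so $\int e^{U/2}d\pi\le2^d$. Combine $|f|^2\le2LU$ with the entropy inequality for $U/2$.

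Under the hypotheses of Theorem~\ref{thm:lsi}, \eqref{eq:grad} holds with $\varkappa=L/\rho$, as in~\cite{vw}. Indeed $\int|f|^2d\pi\le Ld$ by integration by parts, so $\int|f|^2d\nu\le2Ld+2L^2W_2^2(\nu,\pi)$. The Otto--Villani theorem~\cite{bgl} gives $W_2^2(\nu,\pi)\le\frac2\rho\KL(\nu|\pi)$.

Let $\bar H_j$ be the supremum of $H$ on $[t_j,t_{j+1}]$. Since $f(\hat X)=f(Y)+\Gamma-e$, inequalities \eqref{eq:grad} and \eqref{eq:crude} give
\[
\beta_j\le12L\ell(d+\varkappa\bar H_j)+3\E\int_{t_j}^{t_{j+1}}|\Gamma_t|^2dt+48L^2\ell hd+6L^2h^2(\beta_{j-1}+\beta_j).
\]
By our bounds on $L\ell$ and $Lh$, for any control,
\begin{equation}\label{eq:beta}
\beta_j\le2(d+\varkappa\bar H_j)+6\,\E\int_{t_j}^{t_{j+1}}|\Gamma_t|^2dt+\tfrac14\beta_{j-1}.
\end{equation}

\begin{lemma}\label{lem:land}
Let \eqref{eq:grad} hold with $\varkappa\ge1$. Put $\Lambda_0=\log(1/(Lh))$ and suppose $\varkappa L^2h^2\Lambda_0\le c$. Let $T=t_{J+1}$ with $J\ge1$, and let $Y$ be given up to time $t_J$, with $H(t_J)$ and $a_J$ finite. Then
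\[
\KL(\Law(X_T)|\pi)\le C\big(H(t_J)+La_J+L^2h^2\Lambda_0(d_*+\beta_{J-1})\big).
\]
\end{lemma}

\begin{proof}
Write $S=t_J$. For $t\in[S,T)$ define
\[
V_t=\frac{Z_S}\ell+\int_S^t\frac{e_r}{T-r}\,dr,\qquad Z_t=(T-t)V_t,\qquad Y_t=X_t-Z_t .
\]
Then $\dot Z=e-V$, so \eqref{eq:Z} holds with the adapted control $u=V-\Gamma$. Almost every path of $e$ is bounded on $[S,T]$, so $Z_t\to0$ as $t\to T$, and $Y_T=X_T$. Also $|\Gamma|\le L\ell|V|\le|V|$. With $\mathcal V=\E\int_S^T|V_t|^2dt$, inequality \eqref{eq:cost} gives $\bar H_J\le H(S)+\mathcal V$.

Let $\|\cdot\|$ be the $L^2$ norm of a random vector, and put $A^2=CL^2h^2(d_*+\beta_{J-1}+\beta_J)$. By Lemma~\ref{lem:vec} and \eqref{eq:crude}, $\|\int_v^te_r\,dr\|\le A\sqrt{T-v}$ and $\|e_t\|\le A/\sqrt h$ for $S\le v\le t<T$. Fubini's theorem gives
\[
V_t-V_S=\frac1\ell\int_S^te_r\,dr+\int_S^t\frac1{(T-v)^2}\int_v^te_r\,dr\,dv ,
\]
so $\|V_t-V_S\|\le3A/\sqrt{T-t}$. We use this for $t\le T-h$. For later $t$, the bound on $\|e_t\|$ gives $\|V_t-V_S\|\le Ah^{-1/2}\big(3+\log\frac h{T-t}\big)$. Integrating the squares,
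\[
\mathcal V\le CLa_J+CL^2h^2\Lambda_0(d_*+\beta_{J-1}+\beta_J)<\infty .
\]
By \eqref{eq:beta}, $\beta_J\le2d+2\varkappa H(S)+8\varkappa\mathcal V+\beta_{J-1}$. Substitute this, absorb the resulting multiple of $\mathcal V$ into the left side, and use $H(T)\le H(S)+\mathcal V$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Take $\ell=T/\lceil300LT\rceil$, which lies in the required range. After enlarging $\F_0$ by independent randomness, choose $Y_0\sim\pi$ with $a_0=W^2$. Use the control of Proposition~\ref{prop:block} up to a time $t_J$, with all $\alpha_j\le1/120$. By \eqref{eq:cost}, on $[0,t_J]$ we have
\[
H(t)\le K:=\frac1{4\ell}\sum_{j<J}v_j<\infty .
\]

\emph{A weighted sum.} Let $0<w_0\le\dots\le w_J$ satisfy
\begin{equation}\label{eq:w}
w_{j+1}-w_j\le(p+\alpha_j)w_{j+1}.
\end{equation}
For a nonnegative sequence $y$ put $\Sigma(y)=\sum_{j=0}^{J-1}w_{j+1}y_j$, and let $\Omega=w_1+\dots+w_J$. Since $w_{j+1}\le2w_j$, replacing $y_j$ by $y_{j-1}$ at most doubles $\Sigma(y)$. Multiply Proposition~\ref{prop:block} by $w_{j+1}$ and sum over $j<J$:
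\[
w_Ja_J+\Sigma(\alpha a)+\tfrac34\Sigma(D)\le Cw_0a_0+57\,\Sigma(v)+C\,\Sigma(E).
\]
Here $57\,\Sigma(v)\le\frac12\Sigma(\alpha a)$ and $\Sigma(E)\le Lh^2(d_*\Omega+7\Sigma(\beta))$. By \eqref{eq:beta} and \eqref{eq:breg}, $\beta_j\le2(d+K)+12LD_j+\frac14\beta_{j-1}$. Summing this recursion, and separately iterating it, we get
\begin{equation}\label{eq:betasum}
\Sigma(\beta)\le4(d+K)\Omega+24L\,\Sigma(D),\qquad\beta_{J-1}\le3(d+K)+12L\,\Sigma(D)/w_J .
\end{equation}
Since $Lh\le c$, the resulting term $CL^2h^2\Sigma(D)$ can be absorbed. This leaves
\begin{equation}\label{eq:master}
w_Ja_J+\Sigma(\alpha a)+\Sigma(D)\le Cw_0W^2+CLh^2(d_*+K)\Omega .
\end{equation}

\emph{Wasserstein distance.} Take $t_J=T$, $\alpha_j=0$ and $w_j=(1+p)^{j-J}$. Then $K=0$, $Y_T\sim\pi$ and $w_0\le e^{-mT/16}$. Also $\Omega\le\min\{J,1+1/p\}\le CLT_*$. So \eqref{eq:master} gives \eqref{eq:W}.

\emph{KL divergence.} Take $t_{J+1}=T$ and define
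\[
w_J=\frac1{120},\qquad\frac1{w_j}=\frac{1+p}{w_{j+1}}+1,\qquad\alpha_j=w_{j+1}.
\]
Then $w_{j+1}-w_j=w_j(p+w_{j+1})$, so \eqref{eq:w} holds. Moreover $\Sigma(\alpha a)=4\ell K$. By the arithmetic--geometric mean inequality,
\[
1/w_{J-i}\ge\sum_{k=0}^i(1+p)^k\ge(i+1)e^{pi/4}.
\]
It follows that $w_0\le(2\ell/T)e^{-mT/32}$ and $\Omega\le C+\log\min\{J,1/p\}\le C\Lambda$.

Let $\mathcal B=e^{-mT/32}W^2/T+\delta\Lambda$. Divide \eqref{eq:master} by $\ell$, and absorb the term $CL^2h^2\Lambda K$ using $L^2h^2\Lambda\le c$. We obtain
\[
La_J+K+L\,\Sigma(D)\le C\mathcal B .
\]
Hence $H(t_J)\le C\mathcal B$, and \eqref{eq:betasum} gives $\beta_{J-1}\le C(d+\mathcal B)$. Since $\Lambda_0\le\Lambda$, Lemma~\ref{lem:land} with $\varkappa=1$ yields \eqref{eq:KL}. \qed

\subsection{Proof of Corollary \ref{cor}}
In all three cases, $Lh=\theta/Q$ with $\theta\le1$ implies $\delta\le2\theta\epsilon$. In parts 1 and 2, the bound on $n$ gives $T\ge(C/m)\log(2+mW^2/\epsilon)$, so the initial condition contributes at most $\epsilon/2$. Part 1 then follows from \eqref{eq:W}. In part 2,
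\[
\Lambda\le\log\big(\kappa Q\log(3\kappa Q)/c\big)\le C\log(1/c)\log(3\kappa Q).
\]
Thus $L^2h^2\Lambda\le\delta\Lambda\le Cc\log(1/c)\,\epsilon$. For small $c$, \eqref{eq:KL} applies and gives the claim. In part 3, take $n=\lceil C\kappa/(L\gamma)\rceil$. The first term of \eqref{eq:KL} is then at most $\epsilon/2$, and again $\Lambda\le C\log(1/c)\log(3\kappa Q)$. \qed

\subsection{Proof of Theorem \ref{thm:lsi}}
We first strengthen \eqref{eq:cost}. Let $(P_t)$ be the Langevin semigroup, let $s<t$, and put $q=1+e^{2\rho(t-s)}$. Gross's hypercontractivity theorem~\cite{bgl} states that $\|P_{t-s}g\|_{L^q(\pi)}\le\|g\|_{L^2(\pi)}$. Take $g=e^{\phi/2}$, where $\phi$ is bounded and $\int e^\phi d\pi=1$. Apply \eqref{eq:dv} to $\log g(Y_t)-\log P_{t-s}g(Y_s)$, viewed as a functional of the path that starts at $Y_s$ and has increments $u\,dt+\sqrt2\,dB$. Then apply the entropy inequality to $q\log P_{t-s}g$. This gives
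\[
\tfrac12\E\,\phi(Y_t)\le\E\log P_{t-s}g(Y_s)+\tfrac14\E\int_s^t|u_r|^2dr\le\frac{H(s)}q+\tfrac14\E\int_s^t|u_r|^2dr .
\]
The supremum of $\E\,\phi(Y_t)$ over such $\phi$ is $H(t)$. Therefore
\begin{equation}\label{eq:hyper}
H(t)\le\big(1-\tanh(\rho(t-s))\big)H(s)+\tfrac12\E\int_s^t|u_r|^2dr .
\end{equation}

We may assume $\KL(\mu_0|\pi)<\infty$. Let $\ell=T/\lceil300LT\rceil$, $\varkappa=L/\rho$ and $\xi_j=\int_{t_j}^{t_{j+1}}e_r\,dr$. Define $Y=X-Z$, where
\[
Z_t=\int_{t_j}^te_r\,dr+\frac{t_{j+1}-t}\ell\,\xi_{j-1}\qquad\text{on }[t_j,t_{j+1}].
\]
Then $Y_0=X_0$, and \eqref{eq:Z} holds with $u=\xi_{j-1}/\ell-\Gamma$. By Lemma~\ref{lem:vec} and $|\Gamma|\le L|Z|$, on this block we have $\E|Z_t|^2\le CE_j$ and $\E\int(|u|^2+|\Gamma|^2)\le CLE_j$. Write $H_j=H(t_j)$. From \eqref{eq:hyper} we get $\bar H_j\le H_j+CLE_j$. Together with \eqref{eq:hyper} over a whole block and \eqref{eq:beta}, this gives
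\begin{equation}\label{eq:lsirec}
H_{j+1}\le(1-\tfrac{\rho\ell}2)H_j+CLE_j,\qquad\beta_j\le C(d+\varkappa H_j+\varkappa LE_j)+\tfrac14\beta_{j-1}.
\end{equation}
For any $J\ge1$, form the weighted sums $\Sigma$ with $w_j=(1-\rho\ell/4)^{J-j}$. Then $\Omega\le C\varkappa$, and \eqref{eq:lsirec} yields
\[
H_J+\tfrac{\rho\ell}4\Sigma(H)\le w_0H_0+CL\,\Sigma(E),\qquad L\,\Sigma(E)\le C\varkappa\delta+C\varkappa L^2h^2\big(\Sigma(H)+L\,\Sigma(E)\big).
\]
We have $\varkappa L^2h^2\le c^2/\varkappa$ and $\rho\ell\ge1/(600\varkappa)$, so the last two terms can be absorbed. Hence, for every $J\ge1$,
\[
H_J+LE_{J-1}\le C\mathcal B_J,\qquad\mathcal B_J:=(1-\rho\ell/4)^JH_0+\varkappa\delta .
\]
In particular $La_J\le C\mathcal B_J$. Since $\mathcal B_i\le2^{J-i}\mathcal B_J$ for $i\le J$, iterating the second inequality of \eqref{eq:lsirec} gives $\beta_{J-1}\le C(d+\varkappa\mathcal B_J)$.

Finally choose $t_{J+1}=T$. Since $\varkappa L^2h^2\Lambda_0\le\varkappa Lh\le c$, Lemma~\ref{lem:land} applies and gives $\KL(\mu_n|\pi)\le C(\mathcal B_J+\delta\Lambda_0)$. The theorem follows from $(1-\rho\ell/4)^J\le2e^{-\rho T/4}$. \qed

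\end{document}
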